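\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}

\title{The Cost of Deterministic Sampling for Integrated Volatility\\ in Brownian Semistationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks how accurately the integrated power volatility of a Brownian semistationary process can be estimated when the squared volatility is only known to be H\"older continuous of order $\gamma<1/2$. The kernel is a known gamma kernel with smoothness parameter $\alpha\in(-1/2,0)$. We prove that no deterministic choice of $n$ observation times in the estimation window, with any number of times outside it, gives a worst-case error of smaller order than $n^{-1/2}\log n$. If the times are at least $1/n$ apart, the bound rises to $n^{-1/2}(\log n/\log\log n)^{3/2}$. For the integrated squared volatility, the regular grid attains the second bound, while independent random shifts of the increments give the rate $n^{-1/2}$ under a fourth moment condition alone. We also construct a single stationary volatility process for which the second bound holds along the dyadic grids. Thus, for the power two, the H\"older threshold $1/2$ in the feasible central limit theorem of Murray, Passeggeri, Veraart and Pakkanen cannot be lowered by any change of estimator or any increase of the time span.
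\end{abstract}

\section{Introduction}
This article concerns the limits of inference for the \textit{Brownian semistationary} ($\mathcal{BSS}$) processes of Barndorff-Nielsen and Schmiegel \cite{BS}. In the driftless case these have the form
\[
Y_t=\int_{-\infty}^t g(t-s)\sigma_s\dd W_s ,
\]
with a Brownian motion $W$, a volatility process $\sigma$ and a deterministic kernel $g$. We work throughout with the gamma kernel
\[
g(x)=x^\alpha e^{-\lambda x}\mathbf 1_{\{x>0\}},\qquad \alpha\in(-\tfrac12,0),\quad\lambda>0,
\]
which includes the value $\alpha=-1/6$ used in turbulence. The quantity to be estimated is the \textit{integrated power volatility}
\[
V_p=m_p\int_0^1\sigma_s^p\dd s,\qquad m_p=\E|N(0,1)|^p .
\]

The usual estimator is the scaled \textit{realised power variation}
\[
\frac1{n\tau_n^p}\sum_{i=1}^n|\Delta_i^nY|^p,\qquad \Delta_i^nY=Y_{i/n}-Y_{(i-1)/n},
\]
where $\tau_n^2$ is the variance of an increment when $\sigma\equiv1$. It satisfies a central limit theorem at rate $n^{-1/2}$ if $\sigma$ is H\"older continuous of order $\gamma$ with $\gamma(p\wedge1)>1/2$ \cite{BCP,CHPP}. Murray, Passeggeri, Veraart and Pakkanen \cite[Theorem 2.4]{MPVP} made this theorem feasible by estimating $\tau_n$ over a long time span, under the same H\"older condition.

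For $p=2$ the condition looks removable. The realised variance of $\int\sigma\dd W$ converges at rate $n^{-1/2}$ with no smoothness of $\sigma$ \cite[Section 5.4]{JP}. In a related model with a fractional kernel, Chong, Delerue and Mies \cite[Section 2]{CDM} allow volatility as irregular as a continuous It\^o semi-martingale, and they expect their results for quadratic functionals to persist for rougher volatility. A singular kernel creates an obstacle, however. The realised variance averages $\sigma^2$ against a weight which blows up just before each observation time, and so it is sensitive to oscillations of $\sigma$ between observations. One may try to remove this effect by changing the estimator or by moving the observation times.

We show that no combination of the two succeeds, as long as the times are deterministic. Over a H\"older class of order $\gamma<1/2$, the worst-case error for $V_2$ has the following order.
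\begin{center}
\begin{tabular}{l|l}
Observation times in $(0,1)$ & Best possible error\\ \hline
any $n$ deterministic times & at least $n^{-1/2}\log n$\\
deterministic times at least $1/n$ apart & at least $n^{-1/2}(\log n/\log\log n)^{3/2}$\\
the regular grid & exactly $n^{-1/2}(\log n/\log\log n)^{3/2}$\\
endpoints of $n$ randomly shifted increments & at most $n^{-1/2}$
\end{tabular}
\end{center}
The lower bounds hold for every $p>0$, with $g$ known and with unlimited observations outside $(0,1)$. They use non-stationary volatilities which depend on the observation times. For $p=2$ and the dyadic grids we also give one fixed stationary example, which lies within the framework of \cite{MPVP}.

Lower bounds for volatility problems are known in the presence of jumps \cite{JR} and of measurement noise \cite{MS}, and for the roughness of a latent volatility \cite{CHLRS}. The lower bounds in \cite{CDM} concern a parametric model with constant volatility. In our setting the process is continuous and observed exactly, and the loss comes from sampling alone. We use the duality between two-point bounds and linear estimators, as in Donoho \cite{Don}. The main work is to show, by analytic continuation, that a quadratic form with very small bias must have large variance. That randomisation can outperform deterministic nodes is a classical idea in quadrature \cite{Bak,Hab} and in alias-free sampling \cite{SS}.

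Section 2 describes the model and states the results, and Section 3 concludes. The longer proofs are collected in Section 4.

\section{Model and theoretical results}
\subsection{Volatility processes}
Let $W$ be a two-sided Brownian motion whose increments are adapted to a filtration $\{\mathcal F_t\}_{t\in\R}$ and independent of its past. The process $\sigma$ is positive, adapted and c\`adl\`ag, and it may depend on $W$. We write $\beta=\alpha+1$, and $\|\cdot\|_q$ for the $L^q$ norm of a function or random variable. The norm $\|f\|_{(j)}$ is the largest essential supremum of $f$ and its weak derivatives up to order $j$.

Fix a concave non-decreasing function $\omega:(0,\infty)\to(0,\infty)$. Let $\Sigma(\omega)$ be the class of models in which
\[
\E[\sigma_s^4]\le4,\qquad \|\sigma_s^2-\sigma_{s'}^2\|_2\le\omega(|s-s'|)\qquad\text{for all }s\ne s' .
\]
The choice $\omega\equiv4$ leaves only the moment condition. Our rates are expressed through
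\[
x_n=\max\{16,\sqrt n\,\omega(1/n)\},\qquad \cJ(x)=\frac{\log x}{\log\log x}.
\]
For $\omega(h)$ proportional to $h^\gamma$, with $0\le\gamma<1/2$, we have $\log x_n\sim(\frac12-\gamma)\log n$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\alpha,\lambda,\omega,\gamma,p$ of the statement concerned.

\subsection{Sampling designs}
An \textit{$n$-design} is a countable deterministic set $\cT\subset\R$ with at most $n$ points in $(0,1)$. It is \textit{separated} if these points are at least $1/n$ apart. The regular grid $n^{-1}\Z$ is an example. An estimator based on $\cT$ is any measurable function of $(Y_t)_{t\in\cT}$.

Let $\mathcal K$ be the space of finite sums
\[
K(s,s')=\sum_{t,t'\in\cT}a_{tt'}\,g(t-s)g(t'-s')
\]
with real symmetric coefficients. For a bounded function $\eta$, define the seminorm
\[
[\eta]=\sup\Big\{\int\eta(s)K(s,s)\dd s:\ K\in\mathcal K,\ \|K\|_{L^2(\R^2)}\le1\Big\}.
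\]
It measures how visible $\eta$ is as a perturbation of $\sigma^2$. Indeed, let $P_v$ be the law of the observations when $\sigma^2=v$ is deterministic. If $v$ and $v+\eta$ take values in $[\frac12,2]$, the total variation distance satisfies
\begin{equation}\label{eq:tv}
d_{TV}(P_v,P_{v+\eta})\le C[\eta].
\end{equation}
To see this, take finitely many times in $\cT$ and an orthonormal basis $(e_j)$ of the span of the corresponding functions $g(t-\cdot)$. The observations are equivalent to a centred Gaussian vector with covariance $\Gamma_v=(\int ve_je_l)_{j,l}$, whose eigenvalues lie in $[\frac12,2]$. The Kullback--Leibler divergence is therefore at most $C\|\Gamma_{v+\eta}-\Gamma_v\|_F^2\le C[\eta]^2$. Pinsker's inequality and exhaustion of $\cT$ by finite sets give \eqref{eq:tv}.

\subsection{Lower bound for deterministic designs}
Every design has a perturbation which is hard to see and yet has a large integral. In the next two statements,
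\[
r(x)=\log x\quad\text{for a general design},\qquad r(x)=\cJ(x)^{3/2}\quad\text{for a separated design}.
\]

\begin{proposition}\label{prop:hidden}
There are $c,x_0>0$ such that, for $x_0\le x\le n^{1/8}$ and every $n$-design, some function $\eta$ supported in $[0,\frac12]$ satisfies
\[
\big\|\eta\big(\tfrac{\cdot}{4n}\big)\big\|_{(4)}\le\frac x{\sqrt n},\qquad[\eta]\le1,\qquad\int\eta\ge\frac{c\,r(x)}{\sqrt n}.
\]
\end{proposition}

This gives our main result.

\begin{theorem}\label{thm:lower}
Let $p>0$. There are $c,x_1>0$ such that, whenever $x_n\ge x_1$, every estimator $\widehat V$ based on any $n$-design satisfies
\[
\sup_{\Sigma(\omega)}\PP\Big(|\widehat V-V_p|\ge\frac{c\,r(x_n)}{\sqrt n}\Big)\ge\frac13 .
\]
The supremum may be restricted to two deterministic volatilities with $\frac12\le\sigma^2\le2$, which depend on the design.
\end{theorem}

\begin{proof}
Take $x_1$ large. Since $x_1\le x_n\le\omega(1)\sqrt n$, the number $x=\min\{x_n,n^{1/8}\}$ exceeds $x_0$, and $r(x)\ge c\,r(x_n)$. Let $\eta$ be given by Proposition \ref{prop:hidden}. By concavity of $\omega$,
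\[
|\eta(s)-\eta(s')|\le4\omega(1/n)\min\{1,n|s-s'|\}\le4\omega(|s-s'|).
\]
For a small constant $\delta$, the models $\sigma^2=1$ and $\sigma^2=1+\delta\eta$ thus belong to $\Sigma(\omega)$, and by \eqref{eq:tv} their distance is at most $1/3$. Their values of $V_p$ differ by
\[
\tfrac12p\,m_p\delta\int\eta+O(n^{-3/4})\ge c\,r(x_n)/\sqrt n .
\]
The events that $\widehat V$ lies strictly within half this distance of each value are disjoint. Their probabilities under the respective models therefore sum to at most $4/3$.
\end{proof}

\subsection{Optimality of the regular grid}
To match the bound for separated designs we weight the realised autocovariances, as is done for realised kernels \cite{BHLS}. Put $h(y)=y_+^\alpha-(y-1)_+^\alpha$, where $y_+^\alpha=y^\alpha\mathbf 1_{\{y>0\}}$. For $0<\xi\le\pi$ define
\[
\varphi(\xi)=\Gamma(\beta)^2|1-e^{\ii\xi}|^2\xi^{-2\beta},\qquad
Q(u,\xi)=\frac1{\varphi(\xi)}\Big|\sum_{j\in\Z}h(u+j)e^{-\ii j\xi}\Big|^2 .
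\]
To a real window $w$ on $[0,1]$ we associate the estimator
\[
\widehat V_n^w=n^{2\alpha}\sum_{i,j=1}^na_{i-j}\,\Delta_i^nY\,\Delta_j^nY,\qquad
a_l=\int_0^1\frac{w(\xi)}{\varphi(\xi)}\cos(l\xi)\dd\xi .
\]
Its bias is governed by the $1$-periodic function $D_w(u)=\int_0^1w(\xi)Q(u,\xi)\dd\xi$, which should be close to $1$.

\begin{proposition}\label{prop:window}
For every integer $J\ge4$ there is $w_J\in C^3(\R)$, supported in $[0,1]$ and depending only on $\alpha$ and $J$, such that
\[
\|w_J\|_2\le CJ^{3/2},\qquad\int_0^1D_{w_J}=1,\qquad\int_0^1|D_{w_J}-1|\le CJ^{-J},
\]
and $|w_J^{(j)}(\xi)|\le J^C\xi^{6-j}$ for $0\le j\le3$ and $\xi>0$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Let $J$ be the least integer $J\ge4$ with $J^J\ge x_n$. Then
\[
\sup_{\Sigma(\omega)}\|\widehat V_n^{w_J}-V_2\|_2\le C\,\frac{\cJ(x_n)^{3/2}}{\sqrt n}.
\]
\end{theorem}

When $x_n\to\infty$, the regular grid is therefore rate optimal for $V_2$ among separated designs. The two theorems also show that deterministic designs permit the rate $n^{-1/2}$ for $V_2$, uniformly over $\Sigma(\omega)$, \textit{if and only if} $\omega(h)=O(\sqrt h)$ as $h\to0$.

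\subsection{Randomised sampling}
Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and independent of the model. We keep the usual scale factor and shift each increment:
\[
\widehat V_n^U=\frac1{n\tau_n^2}\sum_{i=1}^n\big(Y_{(i+U_i)/n}-Y_{(i-1+U_i)/n}\big)^2 .
\]

\begin{theorem}\label{thm:random}
If $\sup_s\E[\sigma_s^4]\le4$, then $\|\widehat V_n^U-V_2\|_2\le Cn^{-1/2}$.
\end{theorem}

Each realisation of these times is a $2n$-design, to which Theorem \ref{thm:lower} applies. The improvement is thus due to the independence of the times and the volatility. If $\sigma$ is stationary, the approach of \cite{MPVP} carries over directly: replacing $\tau_n^2$ by any estimator of $\tau_n^2\E[\sigma_0^2]$ with relative error $O_\PP(n^{-1/2})$ gives an estimator of $V_2/\E[\sigma_0^2]$ with error $O_\PP(n^{-1/2})$.

\subsection{Stationary volatility and the feasible limit theorem}
On regular grids, the loss already occurs for one stationary model whose law is known.

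\begin{theorem}\label{thm:stationary}
For every $\gamma\in(0,\frac12)$ there is a strictly stationary process $\sigma$, independent of $W$, with
\[
\tfrac12\le\sigma^2\le\tfrac32,\qquad\E[\sigma_0^2]=1,\qquad|\sigma_s-\sigma_{s'}|\le C|s-s'|^\gamma,\qquad
\operatorname{Cov}(\sigma_0^2,\sigma_s^2)=0\ \text{ for }|s|>4,
\]
such that, for all large $n=2^m$, every estimator $\widehat V$ based on $(Y_{i/n})_{i\in\Z}$ satisfies
\[
\PP\Big(|\widehat V-V_2|\ge\frac{c\,\cJ(n)^{3/2}}{\sqrt n}\Big)\ge\frac13 .
\]
\end{theorem}

This process meets the independence, moment and covariance assumptions of \cite[Proposition 2.3]{MPVP}. For $p=2$, the condition $\gamma>1/2$ in \cite[Theorems 2.3 and 2.4]{MPVP} therefore cannot be replaced by any H\"older condition of order below $1/2$, even with another estimator and an infinite time span.

\section{Conclusion}
For the gamma kernel with $\alpha\in(-\frac12,0)$, irregular volatility costs at least a logarithmic factor in the worst case under every deterministic sampling scheme. For $p=2$ we have found the exact cost for the best separated scheme, and have shown that randomisation removes it. For schemes whose points may cluster, a gap remains between the lower bound $\log n$ and the upper bound $(\log n/\log\log n)^{3/2}$. We have not treated upper bounds for $p\ne2$, or the range $\alpha>0$.

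\section{Proofs}
\subsection{Two lemmas on holomorphic functions}
We use the two-constants theorem \cite{Ran} in the following form. Let $f$ be holomorphic on a connected domain, with $|f|\le B$ there and $|f|\le\epsilon\le B$ on a non-degenerate segment. Then $|f|\le\epsilon^\theta B^{1-\theta}$ on any compact subset, where $\theta\in(0,1)$ depends only on the three sets. Define
\[
\|f\|_*=\sup\Big\{\Big|\int f\chi\Big|:\ \chi\in C_c^\infty(\tfrac12,1)\text{ real},\ \|\chi\|_{(4)}\le1\Big\}.
\]

\begin{lemma}\label{lem:sep}
\textup{(i)} Fix a connected domain containing $[\frac12,1]$ and a compact subset $E$ of it. There is $\theta\in(0,1)$ such that $\sup_E|f|\le C\|f\|_*^\theta B^{1-\theta}$ whenever $f$ is holomorphic and bounded by $B$ on the domain.

\textup{(ii)} Fix a real $a$ with $2a\notin\Z$. There is $\theta\in(0,1)$ such that, if $f_0,f_1,f_2$ are holomorphic and bounded by $B$ on $|z|<2$, then
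\[
\max_j\sup_{|z|\le1}|f_j|\le C\,\|f_0+z^af_1+z^{2a}f_2\|_*^\theta\,B^{1-\theta}.
\]
\end{lemma}

\begin{proof}
Testing against a mollifier of width $\delta\le\frac16$ gives $|f|\le C\delta^{-5}\|f\|_*+C\delta B$ on $[\frac23,\frac56]$. Taking $\delta=\frac16(\|f\|_*/B)^{1/6}$ and applying the two-constants theorem proves (i).

For (ii), apply the same argument to the sum on the part $\frac14<|z|<2$, $|\arg z|<7\pi$ of the Riemann surface of the logarithm. This bounds the sum at three consecutive points above each point $z$ of the unit circle. These values are the image of $(f_0,z^af_1,z^{2a}f_2)$ under a Vandermonde matrix with the distinct nodes $1,e^{2\pi\ii a},e^{4\pi\ii a}$. Invert it and use the maximum principle.
\end{proof}

\begin{lemma}\label{lem:nodes}
Fix $a\in(0,1)$. Let $J\ge4$ and
\[
H(z)=\sum_{l=1}^{2J}b_l(1+z/d_l)^{-a}+H_0(z),
\]
where the $d_l$ are real with $|d_l|\ge l/2$, and $H_0$ is holomorphic on $|z|<J/2$. Suppose that $\sum|b_l|+\sup|H_0|\le B$, and that $|H|\le\epsilon$ on $|z|\le1/20$. Then
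\[
|H(z)|\le\big(C(1+|z|)\big)^J(\epsilon+BJ^{-J})
\]
for every $z$ with $|z|\le J/8$ such that $|1+tz/d_l|\ge\frac12$ for all $l$ and all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Multiply the $j$th Taylor coefficient of $H$ by $j!\,\Gamma(a)/\Gamma(a+j)=O(1+j)$. The result is
\[
R(z)=\sum_lb_l(1+z/d_l)^{-1}+R_0(z),
\]
and Cauchy's estimates give $|R_0|\le CB$ on $|z|\le J/4$ and $|R|\le C\epsilon$ on $|z|\le1/40$. The function $S(z)=R(z)\prod_l(1+z/d_l)$ is holomorphic on $|z|<J/2$. Since $\prod_{l\le2J}(1+J/l)\le8^J$, its Taylor coefficients satisfy
\[
|S_j|\le C^J\min\{40^j\epsilon,\ (4/J)^jB\}.
\]
Using the first bound for $j<J$ and the second for $j\ge J$ gives the asserted estimate for $S$ on $|z|\le J/8$. On the segment $[0,z]$ we have $|R|\le4^J|S|$. Euler's integral
\[
H(z)=\frac{\sin\pi a}\pi\int_0^1t^{a-1}(1-t)^{-a}R(tz)\dd t
\]
completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hidden}}
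\begin{proof}
\textit{Step 1: duality.} Put $N=4n$. Let $\mathcal C$ be the set of $\eta$ supported in $[0,\frac12]$ with $\|\eta(\cdot/N)\|_{(4)}\le x/\sqrt n$. It is convex, and compact in the uniform norm. The function
\[
\mathcal L(\eta,K)=\int\eta(s)\{1-K(s,s)\}\dd s+\|K\|_2
\]
is continuous and affine in $\eta$, and convex in $K$. Fan's minimax theorem \cite{Fan} therefore gives $\max_{\mathcal C}\inf_{\mathcal K}\mathcal L=\inf_{\mathcal K}\max_{\mathcal C}\mathcal L$. The inner infimum on the left equals $\int\eta$ if $[\eta]\le1$, and $-\infty$ otherwise. It thus suffices to derive a contradiction from the existence of $K\in\mathcal K$ with
\begin{equation}\label{eq:contra}
\max_{\eta\in\mathcal C}\mathcal L(\eta,K)\le M/\sqrt n,\qquad M=\kappa\,r(x),
\end{equation}
for a small constant $\kappa\le1$. The constants below do not depend on $\kappa$, except that $x_0$ is taken large enough for $M\ge1$.

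Rescale time and remove the exponential factor:
\[
k(y,y')=e^{-\lambda(y+y')/N}K(y/N,y'/N)=\sum_{i,j}a_{ij}(t_i-y)_+^\alpha(t_j-y')_+^\alpha .
\]
Here the $t_i$ are finitely many points of $N\cT$, in increasing order, and $(a_{ij})$ is symmetric. For $o\in[1,N/2]$ put
\[
\mu(y)=\mathbf 1_{\{y>0\}}\|k(y,\cdot)\|_{L^2(0,\infty)},\qquad
\mu^*(o)=\sup_{\rho\ge1}\frac1{2\rho}\int_{o-\rho}^{o+\rho}\mu,\qquad
e(o)=\Big\|1-K\Big(\frac{o-\cdot}N,\frac{o-\cdot}N\Big)\Big\|_* .
\]
For any family of such points $o$ at mutual distance at least $1$, we have
\begin{equation}\label{eq:avg}
\sum_o\mu^*(o)^2\le CnM^2,\qquad\sum_oe(o)\le NM/x .
\end{equation}
The first inequality follows from $\|\mu\|_2^2\le N^2\|K\|_2^2\le16nM^2$ and the Hardy--Littlewood inequality, since $\mu^*(o)$ is at most twice the maximal function of $\mu$ at any point of $(o-1,o)$. The second follows by inserting in \eqref{eq:contra} a sum of test functions with disjoint supports.

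\medskip\noindent
\textit{Step 2: analytic continuation.} Call $o\in[1,N/2]$ \textit{free} if $(o-1,o)$ contains no $t_i$. For free $o,o'$ and $u,u'\in\mathbb C\setminus(-\infty,0]$, set
\[
k_{o,o'}(u,u')=\sum_{t_i\ge o,\ t_j\ge o'}a_{ij}(t_i-o+u)^\alpha(t_j-o'+u')^\alpha,\qquad F_o(u)=k_{o,o}(u,u).
\]
Then $F_o(u)=k(o-u,o-u)$ for $0<u<1$. We bound these functions through the identity
\[
u^{-\alpha}(t+u)^\alpha=1+\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{y^{-\alpha}(t-y)_+^\alpha}{y+u}\dd y,\qquad t\ge0,
\]
which is Cauchy's formula around the cut $[-t,0]$. Kernels of this type are familiar from the prediction of fractional Brownian motion \cite{GN}. Subtract the same identity at $v\in(\frac12,1)$, average over $v$, and apply the result in each variable. This gives
\begin{equation}\label{eq:rep}
k_{o,o'}(u,u')=u^\alpha u'^\alpha\iint q_u(y)q_{u'}(y')\,k(o+y,o'+y')\dd y\dd y',
\end{equation}
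where
\[
q_u(y)=2|y|^{-\alpha}\mathbf 1_{(-1,-1/2)}(y)+\frac{2\sin\pi\alpha}\pi\,y_+^{-\alpha}\int_{1/2}^1\frac{v-u}{(y+u)(y+v)}\dd v .
\]
Let $\Theta=\Theta(u)=(1+|u|^{-1})/\cos(\frac12\arg u)$. Since $|y+u|\ge(y+|u|)\cos(\frac12\arg u)$ for $y\ge0$,
\[
|q_u(y)|\le C\Theta(1+|y|)^{-\beta}\min\Big\{1,\frac{1+|u|}{|y|}\Big\},\qquad
|q_{2u}(y)-q_u(y)|\le C\Theta^2\frac{|u|\,y_+^{-\alpha}}{(|y|+|u|)^2}.
\]
The first majorant decreases in $|y|$ and is comparable to a constant on $[-1,1]$. As $\frac12<\beta<1$, we obtain
\begin{equation}\label{eq:q}
\|q_u\|_2\le C\Theta,\qquad
\int|q_u(y)|\mu(o+y)\dd y\le C\Theta^2|u|^{-\alpha}\mu^*(o),\qquad
\|q_{2u}-q_u\|_2\le C\Theta^2|u|^{-\alpha-1/2}.
\end{equation}
The Cauchy--Schwarz inequality in $y'$ now yields
\begin{equation}\label{eq:half}
|k_{o,o'}(u,u')|\le C\mu^*(o)\qquad\text{for }\re u,\ \re u'\ge\tfrac18 .
\end{equation}

Next define
\[
\Phi(u)=\frac{F_o(2u)-4^\alpha F_o(u)}{1-4^\alpha}.
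\]
By \eqref{eq:rep} and the symmetry of $k$, this is $(2u)^{2\alpha}/(1-4^\alpha)$ times the integral of $k(o+\cdot,o+\cdot)$ against $(q_{2u}+q_u)\otimes(q_{2u}-q_u)$. Hence \eqref{eq:q} gives
\begin{equation}\label{eq:Phi}
|\Phi(u)|\le C\,\Theta(u)^4\mu^*(o)\,|u|^{-1/2}.
\end{equation}

\medskip\noindent
\textit{Step 3: small bias forces large variance.} We claim that there is a constant $L_0$ such that, for free $o$, $b\in[e^{-\lambda},1]$, $\ell\ge1$ and $L\ge L_0$,
\begin{equation}\label{eq:flat}
\sup_{[\ell/2,\,2\ell]}|F_o-b|\le e^{-L}\quad\Longrightarrow\quad\mu^*(o)\ge cL\sqrt\ell .
\end{equation}
Let $R=\max\{4\ell,C_1\mu^*(o)^2\}$, with $C_1$ so large that \eqref{eq:Phi} gives $|\Phi(R)|\le b/2$. On the disc $|z-1|<1$ we have $\cos\arg z>|z|/2$, so $\Theta(Rz^2)\le10|z|^{-3}$. By \eqref{eq:Phi}, the holomorphic function
\[
f(z)=z^{13}\{\Phi(Rz^2)-b\}
\]
is bounded there by a constant. Moreover $|f(1)|\ge b/2$, while $|f|\le Ce^{-L}$ on $[\varepsilon/\sqrt2,\varepsilon]$, where $\varepsilon=\sqrt{\ell/R}\le\frac12$.

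Map the disc conformally onto the unit disc so that $\varepsilon$ goes to $0$. After a rotation, the image of the segment contains $[0,\frac16]$, and the image of $1$ has modulus $1-\varepsilon$. The two-constants theorem bounds the transformed function by $Ce^{-cL}$ on the disc of radius $\frac12$. Hadamard's three-circles theorem then gives $|f(1)|\le Ce^{-cL\varepsilon}$. Thus $L\varepsilon\le C$, that is, $R\ge c\ell L^2$. For large $L_0$ this exceeds $4\ell$, and \eqref{eq:flat} follows.

\medskip\noindent
\textit{Step 4: general designs.} At least $n$ of the integers $1,\dots,2n$ are free. By \eqref{eq:avg}, one of them satisfies $\mu^*(o)\le CM$ and $e(o)\le CM/x$. With $b=e^{-2\lambda o/N}$ we have
\[
\|F_o-b\|_*\le Ce(o)+C/N\le CM/x .
\]
Lemma \ref{lem:sep}(i) and \eqref{eq:half} give $|F_o-b|\le CMx^{-\theta}\le x^{-\theta/2}$ on $[\frac12,2]$. By \eqref{eq:flat} with $\ell=1$, we get $M\ge c\log x$. This is a contradiction for small $\kappa$.

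\medskip\noindent
\textit{Step 5: separated designs.} Here we show that $F_o$ is nearly constant on a much longer interval. By inserting points with zero coefficients, we may assume that the $t_i$ in $(0,N)$ form a maximal $4$-separated set. Their gaps $\delta_i=t_{i+1}-t_i$ then lie in $[4,8]$, and every $t_i\in[1,N/2]$ is free. We write $k_{ij}$ and $F_i$ for $k_{t_i,t_j}$ and $F_{t_i}$.

Let $\theta$ be valid in Lemma \ref{lem:sep}(ii) for $a=\alpha$, and in Lemma \ref{lem:sep}(i) for $E=[1,9]$ and the half-plane $\re u>\frac18$. Put $J=\lfloor\theta\cJ(x)/2\rfloor$, so that $J^J\le x^{\theta/2}$ and $M\le CJ^{3/2}$. There are at least $cn$ points $t_i$ in $[N/8,N/4]$. By \eqref{eq:avg} one of them, which we relabel $t_0$, satisfies
\[
\mu^*(t_0)\le CM,\qquad\sum_{i=-J}^0e(t_i)\le CJM/x .
\]
For $|i|\le2J+2$ we have $t_i\in[1,N/2]$ and $\mu^*(t_i)\le(1+|t_i-t_0|)\mu^*(t_0)\le CJ^3$. Hence, for $-J\le i\le0$, $i\le j\le2J+1$ and $\re u\ge\frac18$, the bound \eqref{eq:half} shows that
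\begin{align*}
G_{ij}(u)&:=\sum_{l\ge j}a_{il}(t_l-t_j+u)^\alpha=k_{ij}(1,u)-k_{i+1,j}(1+\delta_i,u)=O(J^3),\\
a_{ij}&=G_{ij}(1)-G_{i,j+1}(1+\delta_j)=O(J^3).
\end{align*}

Let $H_i(u)=G_{i,i+1}(u+\delta_i)$. Separating the terms which involve $t_i$ gives
\begin{equation}\label{eq:rec}
F_i(u)=F_{i+1}(u+\delta_i)+2u^\alpha H_i(u)+a_{ii}u^{2\alpha}.
\end{equation}
The functions $F_{i+1}(\cdot+\delta_i)$ and $H_i$ are holomorphic and $O(J^3)$ on $|u|<2$. With $b=e^{-2\lambda t_0/N}$, we also have $\|F_i-b\|_*\le Ce(t_i)+CJ/N\le CJ^3/x$. The two parts of Lemma \ref{lem:sep} therefore give, for $-J\le i\le0$,
\begin{equation}\label{eq:small}
\sup_{[1,9]}|F_i-b|+\sup_{|u|\le1}|H_i(u)|+|a_{ii}|\le CJ^3x^{-\theta}\le J^{-J}.
\end{equation}
With $d_l=t_{i+l}-t_i\ge4l$, we can write
\[
H_i(u)=\sum_{l=1}^{2J}a_{i,i+l}\,d_l^\alpha(1+u/d_l)^\alpha+G_{i,i+2J+1}(u+d_{2J+1}).
\]
Lemma \ref{lem:nodes} applies with $a=-\alpha$, $B=CJ^4$ and $\epsilon=J^{-J}$. For a small constant $c_2\le\frac18$, it gives
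\[
|H_i(u)|\le CJ^4\big(C(1+u)/J\big)^J\le e^{-2J},\qquad0\le u\le c_2J .
\]

Given $u\in[1,c_2J]$, put $u_j=u-(t_0-t_j)$ and choose $i\in[-J,0]$ with $u_i\in[1,9]$. Summing \eqref{eq:rec} at the points $u_j$, $i\le j<0$, and using \eqref{eq:small}, we find
\[
|F_0(u)-b|\le J^{-J}+J(2e^{-2J}+J^{-J})\le e^{-J}.
\]
Now \eqref{eq:flat}, with $L=J$ and $\ell=c_2J/2$, gives $M\ge cJ^{3/2}$. This is again a contradiction for small $\kappa$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:window}}
\begin{proof}
\textit{Step 1: expansion at frequency zero.} For $\re z>0$, Fourier expansion in $L^2(0,1)$ gives
\[
Z(u,z):=\frac1{\Gamma(\beta)}\sum_{j\ge0}(u+j)^\alpha e^{-z(u+j)}=z^{-\beta}+A(u,z),\qquad
A(u,z)=\sum_{m\ne0}\frac{e^{2\pi\ii mu}}{(z+2\pi\ii m)^\beta}.
\]
As an $L^2(0,1)$-valued function, $A$ is holomorphic on $\{\re z>0\}\cup\{|z|<2\pi\}$. Since $\sum_jh(u+j)e^{-z(u+j)}=\Gamma(\beta)(1-e^{-z})Z(u,z)$, letting $z\to\ii\xi$ shows that
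\[
Q(u,\xi)=|1+(\ii\xi)^\beta A(u,\ii\xi)|^2 .
\]
Let $\psi$ be real, bounded, measurable and $1$-periodic. Put $\psi_0=\int_0^1\psi$ and $\cA(z)=\int_0^1\psi(u)A(u,z)\dd u$. Then
\begin{equation}\label{eq:T}
T\psi(\xi):=\int_0^1\psi(u)Q(u,\xi)\dd u=\psi_0+\xi^\beta f_1(\xi)+\xi^{2\beta}f_2(\xi),
\end{equation}
where
\[
f_1(\xi)=e^{\ii\pi\beta/2}\cA(\ii\xi)+e^{-\ii\pi\beta/2}\cA(-\ii\xi),\qquad
f_2(\xi)=\int_0^1\psi(u)A(u,\ii\xi)A(u,-\ii\xi)\dd u .
\]
Both functions are holomorphic on $|\xi|<2\pi$, and $f_2$ is even. Set $\cN_\rho=|\psi_0|+\sup_{|\xi|\le\rho}(|f_1|+|f_2|)$.

\medskip\noindent
\textit{Step 2: a growth bound.} We show that
\begin{equation}\label{eq:double}
\cN_2\le C^JE,\qquad E:=\cN_1+J^{-J}\|\psi\|_\infty .
\end{equation}
Subtracting $\psi_0$ from $\psi$ changes $\cN_1$, $\cN_2$ and $\|\psi\|_\infty$ by $O(|\psi_0|)$, so we may assume that $\psi_0=0$.

The $j$th Taylor coefficient of $f_1$ is that of $\cA$ multiplied by $2\cos(\pi(\beta+j)/2)$. These factors are bounded away from zero, so $|\cA|\le C\cN_1$ on $|z|\le\frac12$. Furthermore $\cA(2\pi\ii\zeta)=\sum_{m\ne0}b_m(1+\zeta/m)^{-\beta}$, with $\sum|b_m|\le C\|\psi\|_\infty$ by Bessel's inequality and $\beta>\frac12$. Lemma \ref{lem:nodes}, with nodes $\pm1,\dots,\pm J$, gives
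\begin{equation}\label{eq:A}
|\cA(z)|\le\big(C(1+|z|)\big)^JE\qquad\text{for }|z|\le3\text{ and for }z\ge0 .
\end{equation}
For $z>\pi J/4$, beyond the range of the lemma, we have used $|\cA(z)|\le C\|\psi\|_\infty$. This proves the required bound on $f_1$.

For $f_2$, let $\epsilon>0$ and $0<\xi<2$. Expanding the square gives $\int_0^1\psi|Z(u,\epsilon+\ii\xi)|^2\dd u=\sum_{l\in\Z}r_{|l|}e^{\ii l\xi}$, where for $l\ge1$
\[
r_l=\frac{e^{-\epsilon l}}{\Gamma(\beta)^2}\int_0^\infty\psi(v)v^\alpha(v+l)^\alpha e^{-2\epsilon v}\dd v
=\frac1{\Gamma(\beta)\Gamma(-\alpha)}\int_0^\infty z^{-\beta}e^{-l(z+\epsilon)}\cA(z+2\epsilon)\dd z .
\]
The second equality uses the gamma integral for $(v+l)^\alpha$. As $\epsilon\to0$, the sum $\sum_{l>J}r_le^{\pm\ii l\xi}$ converges to a constant multiple of
\[
\int_0^\infty z^{-\beta}\cA(z)\frac{e^{-J(z\mp\ii\xi)}}{e^{z\mp\ii\xi}-1}\dd z .
\]
The remaining terms $|l|\le J$ therefore converge as well, to a cosine polynomial $P$ of degree at most $J$.

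Apply the residue theorem to this integrand on the disc $|z|<3$ slit along $[0,3]$. The only pole is $z=\pm\ii\xi$, and $\beta\notin\Z$. The integral is thus a constant multiple of $\xi^{-\beta}\cA(\pm\ii\xi)$ plus a function $I_\pm(\xi)$, which is a fixed linear combination of the integrals over the circle $|z|=3$ and the ray $[3,\infty)$. Each $I_\pm$ is holomorphic on $|\xi|<3$. For $|\xi|\le2$ the denominator is bounded away from zero on both contours, and \eqref{eq:A} gives $|I_\pm|\le C^JE$.

On $(0,2)$, the function $\xi^{-\beta}f_1+f_2$ now equals $P+I_++I_-$ plus $\xi^{-\beta}$ times a function holomorphic on $|\xi|<3$. As $\beta\notin\Z$, it follows that $f_2=P+I_++I_-$. In particular $|P|\le C^JE$ on $[0,1]$. Since $P$ is a polynomial of degree at most $J$ in $\cos\xi$, Bernstein's growth inequality extends this bound to $|\xi|\le2$, with a larger $C$. This proves \eqref{eq:double}.

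Lemma \ref{lem:sep}(ii) gives $\cN_1\le C\|T\psi\|_*^\theta\cN_2^{1-\theta}$. Considering which of the two terms of $E$ is larger, we conclude that, for every $\psi$ and some constant $C_2$,
\begin{equation}\label{eq:N2}
\cN_2\le C_2^J\big(\|T\psi\|_*+J^{-J}\|\psi\|_\infty\big).
\end{equation}

\medskip\noindent
\textit{Step 3: a preliminary window.} We adapt the contour integral for M\"untz--Legendre polynomials \cite{BEZ}. For an integer $d\ge2$, let $\Lambda=\{\beta+j,\ 2\beta+2j:0\le j<d\}$, and put $\nu'=\max\{\nu+1,8\}$ for $\nu\in\Lambda$. Define
\[
\mathcal W(z)=(1+z/8)^{-8}\prod_{\nu\in\Lambda}\frac{1-z/\nu}{1+z/\nu'},\qquad
w(\xi)=\frac1{2\pi\ii}\int_{\re z=y}\mathcal W(z)\xi^{-z-1}\dd z\quad(\xi>0),
\]
where $y>-8$ is arbitrary. Letting $y\to\infty$ shows that $w=0$ on $(1,\infty)$. Mellin inversion gives $\int_0^1w(\xi)\xi^z\dd\xi=\mathcal W(z)$. Hence $\int w=1$, and $w$ is orthogonal to $\xi^\nu$ for $\nu\in\Lambda$.

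On $\re z=-\frac12$ we have $|\nu-z|\le|\nu'+z|$, so Plancherel's theorem gives
\[
\|w\|_2\le C\prod_{\nu\in\Lambda}\frac{\nu'}\nu\le C\exp\Big(\sum_{\nu\in\Lambda}\frac1\nu\Big)\le Cd^{3/2}.
\]
On $\re z=-7$ each factor of the product has modulus at most $1+C/\nu$. Differentiating under the integral gives $|w^{(j)}(\xi)|\le d^C\xi^{6-j}$ for $j\le3$.

\medskip\noindent
\textit{Step 4: correction.} By \eqref{eq:T}, orthogonality and Cauchy's estimates, $|\psi_0-\int w\,T\psi|\le Cd^{3/2}2^{-d}\cN_2$. Let $d$ be a sufficiently large fixed multiple of $J$. Then \eqref{eq:N2} gives, for every $\psi$,
\[
\Big|\int_0^1\psi\,(1-D_w)\Big|\le\sup_\chi\int_0^1\psi D_\chi+J^{-J}\|\psi\|_\infty ,
\]
where $\chi$ ranges over the test functions defining $\|\cdot\|_*$. By the Hahn--Banach theorem, the $L^1(0,1)$ distance from $1-D_w$ to the convex set $\{D_\chi\}$ is at most $J^{-J}$. Choose $\chi$ with $\int_0^1|D_{w+\chi}-1|\le2J^{-J}$. Then $w_J=(w+\chi)/\int_0^1D_{w+\chi}$, extended by zero, has all the stated properties.
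\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
For $f\in L^2(\R)$ write $\mathcal I(f)=\int f\sigma\dd W$. The Burkholder--Davis--Gundy and Minkowski inequalities give $\|\mathcal I(f)\|_4\le C\|f\|_2$. For a finite symmetric sum $K=\sum a_{ij}f_i\otimes f_j$, it follows that
\begin{equation}\label{eq:ito}
\Big\|\sum a_{ij}\mathcal I(f_i)\mathcal I(f_j)-\int K(s,s)\sigma_s^2\dd s\Big\|_2\le C\|K\|_2 .
\end{equation}
Indeed, by It\^o's formula the difference equals $2\int\mathcal I(K(s,\cdot)\mathbf 1_{(-\infty,s)})\sigma_s\dd W_s$, and we apply the It\^o isometry and the Cauchy--Schwarz inequality.

Let $h_n(y)=n^\alpha\{g(y/n)-g((y-1)/n)\}$, so that $n^\alpha\Delta_i^nY=\mathcal I(h_n(i-n\,\cdot))$. Both $|h_n|$ and $|h|$ are bounded by the function $\bar h$ equal to $y_+^\alpha+(y-1)_+^\alpha$ for $y\le2$ and to $Cy^{\alpha-1}$ for $y>2$. Since $-\frac12<\alpha<0$,
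\begin{equation}\label{eq:h}
\int(1+|y|)\bar h(y)^2\dd y<\infty,\qquad\int\bar h(y)\bar h(y+l)\dd y\le C(1+|l|)^{\alpha-1}\quad(l\in\R).
\end{equation}
Also $|h_n-h|\le C(1+y)^\alpha/n$ on $(0,n]$, and so $\|h_n-h\|_2\le Cn^{\alpha-1/2}$. Three integrations by parts give $|a_l|\le J^C(1+|l|)^{-3}$. Replacing $h_n$ by $h$ in the estimator therefore changes it by at most $J^Cn^{\alpha-1/2}$ in $L^2$. After this replacement, its kernel is $k(ns,ns')$, where
\[
k(y,y')=\sum_{i,j=1}^na_{i-j}h(i-y)h(j-y').
\]

We first bound the stochastic term. Let $\rho_l=\int h(y)h(y+l)\dd y$. Then $\|k\|_2^2$ is the sum of $a_{l_1}\rho_{l_2}a_{l_3}\rho_{l_4}$ over $l_1+\dots+l_4=0$, each term being counted $n-O(\min\{n,\sum|l_j|\})$ times. By \eqref{eq:h}, replacing these multiplicities by $n$ costs at most $J^Cn^{1+\alpha}$. On $(0,\pi]$ the Fourier series of $(a_l)$ and $(\rho_l)$ are $\pi w_J/\varphi$ and $\varphi\int_0^1Q(u,\cdot)\dd u$, and the last integral is bounded. Parseval's identity gives
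\[
\|k\|_2^2\le Cn\|w_J\|_2^2+J^Cn^{1+\alpha}.
\]

We next bound the bias. We have $\sum_{i,j\in\Z}a_{i-j}h(i-y)h(j-y)=D_{w_J}(-y)$. For fixed $l=j-i$ and $v=i-y$, the conditions $1\le i,j\le n$ and $0\le y\le n$ disagree for at most $C(1+|l|+|v|)$ values of $i$. Hence
\[
\int\big|k(y,y)-D_{w_J}(-y)\mathbf 1_{[0,n]}(y)\big|\dd y
\le C\sum_l|a_l|\int(1+|l|+|v|)|h(v)h(v+l)|\dd v\le J^C .
\]
The function $D_{w_J}(-ns)-1$ integrates to zero over each interval $[i/n,(i+1)/n]$. Subtracting $\sigma_{i/n}^2$ on that interval gives
\[
\Big\|\int_0^1\{D_{w_J}(-ns)-1\}\sigma_s^2\dd s\Big\|_2\le CJ^{-J}\omega(1/n)\le Cn^{-1/2}.
\]
Together with \eqref{eq:ito}, these estimates bound the error by $CJ^{3/2}n^{-1/2}+J^Cn^{(\alpha-1)/2}$. Since $J\le C\cJ(x_n)\le C\log(n+1)$ and $\alpha<0$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}
\begin{proof}
We have $\tau_n^2=n^{-2\alpha-1}\|h_n\|_2^2$ and $\|h_n\|_2\ge c$, so that
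\[
\widehat V_n^U=\|h_n\|_2^{-2}\sum_{i=1}^n\mathcal I\big(h_n(i+U_i-n\,\cdot)\big)^2 .
\]
Condition on the $U_i$. By \eqref{eq:h}, the kernel of this quadratic form has squared norm at most $Cn^{-2}\sum_{i,j}(1+|i-j|)^{2\alpha-2}\le C/n$. By \eqref{eq:ito}, the estimator is thus within $Cn^{-1/2}$ in $L^2$ of
\[
\frac1n\sum_{i=1}^n\bar v\Big(\frac{i+U_i}n\Big),\qquad
\bar v(s)=\int\frac{h_n(y)^2}{\|h_n\|_2^2}\,\sigma^2_{s-y/n}\dd y .
\]
Given $\sigma$, this is a stratified Monte Carlo sum \cite{Hab} with independent terms and mean $\int_{1/n}^{1+1/n}\bar v$. Its expected conditional variance is at most $4/n$, because $\E[\bar v(s)^2]\le4$. Finally, \eqref{eq:h} gives
\[
\Big\|\int_{1/n}^{1+1/n}\bar v-V_2\Big\|_2\le\frac Cn\int|y-1|\,\bar h(y)^2\dd y\le\frac Cn .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:stationary}}
\begin{proof}
With independent standard complex Gaussian variables $\zeta_j$, let
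\[
\Xi(s,u)=\sum_{j\in\Z^2}(1+|j|)^{-4}\re\big(\zeta_je^{2\pi\ii(j_1s/4+j_2u)}\big).
\]
This is a centred stationary Gaussian field on $(\R/4\Z)\times(\R/\Z)$ with $C^1$ paths. Its Cameron--Martin space is the Sobolev space $H^4$. Hence the laws of $\Xi$ and $\Xi+f$ are at total variation distance at most $C\|f\|_{(4)}$.

Take independent copies $\Xi_{m,l}$ and a uniform variable $U$ on $(0,1)$, independent of each other and of $W$. Put $\widetilde\Xi_{m,l}=\Xi_{m,l}\mathbf 1\{\|\Xi_{m,l}\|_{(1)}\le m\}$. Fix $\gamma'\in(\gamma,\frac12)$ and a smooth function $\chi$ which is supported in $[-1,3]$ and equals $1$ on $[0,2]$. Define
\[
\sigma_s^2=1+\sum_{m\ge m_0}2^{-\gamma'm}\sum_{l\in\Z}\chi(s+U-l)\,\widetilde\Xi_{m,l}(s,2^ms).
\]
The $m$th term is bounded by $Cm2^{-\gamma'm}$ and has Lipschitz constant at most $Cm2^{(1-\gamma')m}$. Its $\gamma$-H\"older seminorm is thus at most $Cm2^{-(\gamma'-\gamma)m}$. For large $m_0$ we obtain the stated pathwise bounds. A time shift rotates $U$ modulo $1$, relabels the fields and translates them, so $\sigma$ is stationary. Given $U$, each $\sigma_s^2$ has mean $1$, and values at distance more than $4$ are independent. This proves the assertions on the mean and covariance.

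Let $n=2^m$ and $\iota=\min\{\frac18,\frac12(\frac12-\gamma')\}$. Take $\eta$ from Proposition \ref{prop:hidden}, for the separated design $n^{-1}\Z$ and $x=n^\iota$. With a smooth probability density $\phi$ supported in $[0,\frac12]$, put
\[
\Psi(s,u)=\frac1n\sum_{j\in\Z}\phi\Big(s-\frac{u-j}n\Big)\eta\Big(\frac{u-j}n\Big),\qquad
\bar\eta(s)=\Psi(s,ns)=\frac1n\sum_{j\in\Z}\phi\Big(\frac jn\Big)\eta\Big(s-\frac jn\Big).
\]
For this design the seminorm $[\,\cdot\,]$ is invariant under shifts by $1/n$. For large $n$ we therefore have $[\bar\eta]\le2$ and $\int\bar\eta\ge c\cJ(n)^{3/2}/\sqrt n$. The function $\Psi$ is $1$-periodic in $u$, vanishes for $s\notin[0,1]$, and satisfies $\|\Psi\|_{(4)}\le Cn^{\iota-1/2}$.

Let $f_n$ be the $4$-periodic extension in $s$ of $\delta n^{\gamma'}\Psi$, for a small constant $\delta$. Then $\|f_n\|_{(4)}\to0$. The event $\|\Xi_{m,0}\|_{(1)}\le m-1$ has probability tending to one. On it, replacing $\Xi_{m,0}$ by $\Xi_{m,0}+f_n$ adds exactly $\delta\bar\eta$ to $\sigma^2$. This increases $V_2$ by $d_n=\delta\int\bar\eta$. By \eqref{eq:tv}, it changes the conditional law of the observations by at most $\frac14$ in total variation, if $\delta$ is small.

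Let $\pi_0$ and $\pi_1$ be the probabilities of $|\widehat V-V_2|<d_n/2$, given $U$ and the fields, before and after the replacement. The two corresponding intervals for $\widehat V$ are disjoint, so $\pi_0+\pi_1\le\frac54$ on the above event. The Cameron--Martin bound gives $\E[\pi_1]=\E[\pi_0]+o(1)$, uniformly over estimators. Hence
\[
\PP\big(|\widehat V-V_2|<d_n/2\big)=\E[\pi_0]\le\tfrac58+o(1),
\]
which is less than $\frac23$ for large $n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bak} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \textit{J. Complexity}, 31:502--516, 2015. Russian original, 1959.
\bibitem{BCP} O.~E. Barndorff-Nielsen, J.~M. Corcuera, and M.~Podolskij. Multipower variation for Brownian semistationary processes. \textit{Bernoulli}, 17:1159--1194, 2011.
\bibitem{BHLS} O.~E. Barndorff-Nielsen, P.~R. Hansen, A.~Lunde, and N.~Shephard. Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \textit{Econometrica}, 76:1481--1536, 2008.
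\bibitem{BS} O.~E. Barndorff-Nielsen and J.~Schmiegel. Brownian semistationary processes and volatility/intermittency. In \textit{Advanced Financial Modelling}. de Gruyter, 2009.
\bibitem{BEZ} P.~Borwein, T.~Erd\'elyi, and J.~Zhang. M\"untz systems and orthogonal M\"untz--Legendre polynomials. \textit{Trans. Amer. Math. Soc.}, 342:523--542, 1994.
\bibitem{CDM} C.~Chong, T.~Delerue, and F.~Mies. Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464, 2022.
\bibitem{CHLRS} C.~Chong, M.~Hoffmann, Y.~Liu, M.~Rosenbaum, and G.~Szymanski. Statistical inference for rough volatility: Minimax theory. arXiv:2210.01214, 2022.
\bibitem{CHPP} J.~M. Corcuera, E.~Hedevang, M.~S. Pakkanen, and M.~Podolskij. Asymptotic theory for Brownian semi-stationary processes with application to turbulence. \textit{Stochastic Process. Appl.}, 123:2552--2574, 2013.
\bibitem{Don} D.~L. Donoho. Statistical estimation and optimal recovery. \textit{Ann. Statist.}, 22:238--270, 1994.
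\bibitem{Fan} K.~Fan. Minimax theorems. \textit{Proc. Nat. Acad. Sci. USA}, 39:42--47, 1953.
\bibitem{GN} G.~Gripenberg and I.~Norros. On the prediction of fractional Brownian motion. \textit{J. Appl. Probab.}, 33:400--410, 1996.
\bibitem{Hab} S.~Haber. A modified Monte-Carlo quadrature. \textit{Math. Comp.}, 20:361--368, 1966.
\bibitem{JP} J.~Jacod and P.~Protter. \textit{Discretization of Processes}. Springer, 2012.
\bibitem{JR} J.~Jacod and M.~Rei\ss. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \textit{Ann. Statist.}, 42:1131--1144, 2014.
\bibitem{MS} A.~Munk and J.~Schmidt-Hieber. Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045, 2010.
\bibitem{MPVP} P.~Murray, R.~Passeggeri, A.~E.~D. Veraart, and M.~S. Pakkanen. Feasible inference for stochastic volatility in Brownian semistationary processes. arXiv:2007.06357, 2020.
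\bibitem{Ran} T.~Ransford. \textit{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{SS} H.~S. Shapiro and R.~A. Silverman. Alias-free sampling of random noise. \textit{J. Soc. Indust. Appl. Math.}, 8:225--248, 1960.
\end{thebibliography}

\end{document}
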